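\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Maximal Incoherence of Distance Matrices\\ and Strongly Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kir\'aly and Theran defined the coherence of a variety and showed that the variety of low-rank matrices always has the least coherence its dimension allows. We characterize when the same holds for the distance matrices of $n\ge d+2$ points in $\RR^d$: exactly when some strongly regular graph on $n$ vertices, of degree $k$ say, has the eigenvalue $k-n/2$ with multiplicity $d$. For low-rank correlation matrices, the condition is the existence of a real equiangular tight frame. We also show that the coherence of distance matrices is at most $(2d+2)/n$, and that for large $n$ it is asymptotic to $\gamma_d/n$, where $\gamma_d=2d+o(1)$.
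\end{abstract}

\section{Introduction}

\subsection{Two Meanings of Incoherence}
Compressed sensing uses the word \emph{coherence} for two different quantities. The older one belongs to a system of $n$ unit vectors in $\RR^r$: it is the largest absolute inner product of two of them. Its lower bound is due to Welch~\cite{W}, and the systems which meet the bound are the \emph{equiangular tight frames}. They exist only for special pairs $(n,r)$.

The second quantity belongs to a subspace $H\subseteq\RR^N$. The \emph{leverage} of a coordinate is the squared length of the orthogonal projection of the corresponding unit vector onto $H$, and $\coh(H)$ is the largest leverage. Building on Cand\`es and Recht~\cite{CR}, Kir\'aly and Theran~\cite{KT} define the coherence of a variety $\mathcal X\subseteq\RR^N$ as the infimum of the coherences of its tangent spaces. They use it to bound the sampling rate at which a generic point of $\mathcal X$ can be reconstructed. The leverages add up to the dimension, so
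\[
\coh(\mathcal X)\ge \dim(\mathcal X)/N ,
\]
and $\mathcal X$ is called \emph{maximally incoherent} when equality holds.

Of the two main examples in~\cite{KT}, the variety of low-rank matrices is maximally incoherent for every size and rank. For the other, the Cayley--Menger variety, only an upper bound $Cd/n$ with an unspecified constant is given. We ask when this variety is maximally incoherent. Informally, can $n$ points be placed so that all their mutual distances are equally informative? The answer shows that the two meanings of coherence have the same extremal objects.

\subsection{The Signal Spaces}
We work over $\RR$, with $d\ge1$ and $n\ge d+2$. The two signal spaces are
\begin{align*}
\CM(n,d)&=\{(\|p_i-p_j\|^2)_{i<j}\;:\;p_1,\dots,p_n\in\RR^d\},\\
\Sp(n,d)&=\{(\langle x_i,x_j\rangle)_{i<j}\;:\;x_1,\dots,x_n\in\RR^{d+1},\ \|x_i\|=1\}.
\end{align*}
As in~\cite{KT}, we call them varieties and regard them as subsets of $\binom n2$-space. The first is the Cayley--Menger variety. The second consists of the correlation matrices of rank at most $d+1$, and is written $\mathcal M^\diamond_{sym}$ in~\cite{KT}. Both have dimension $dn-\binom{d+1}2$.

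Their tangent spaces have a common description. Call a subspace $U\subseteq\RR^n$ \emph{admissible} if $2\le\dim U<n$ and $U$ lies in no coordinate hyperplane. Let $P$ be the orthogonal projection onto $U$, let $Q=I-P$, and put
\[
T(U)=\{S\in\RR^{n\times n}\;:\;S=S^\top,\ \diag S=0,\ QSQ=0\}.
\]
We identify $S$ with the vector $(S_{ij})_{i<j}$. The tangent spaces of $\CM(n,d)$ and $\Sp(n,d)$ at spanning configurations are of the form $T(U)$ with $\dim U=d+1$; see Lemma~\ref{Lem:tangent}.

We call $U$ \emph{equiangular} if the diagonal entries of $P$ are equal and its off-diagonal entries have equal absolute value. For $\dim U=r$, this says that $\frac nrP$ is the Gram matrix of an equiangular tight frame of $n$ vectors in $\RR^r$.

\subsection{Contributions}
We prove the following.
\begin{itemize}
\item Real equiangular tight frames are characterized by the constancy of the leverages of $T(U)$, and the characterization is stable.
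\item The maximally incoherent varieties $\Sp(n,d)$ and $\CM(n,d)$ are classified by equiangular tight frames and by strongly regular graphs, respectively.
\item The best constant in the bound $\coh(\CM(n,d))\le Cd/n$ is $C=4$, and the limit of $n\coh(\CM(n,d))$ is $2d+o(1)$.
\end{itemize}

\subsection{Main theorem: leverage and equiangularity}
Let $\ell=(\ell_{ij})_{i<j}$ be the vector of leverages of $T(U)$, and let $c$ be their mean. To measure the failure of equiangularity we use the vector $b$ with entries
\[
b_{ij}=1-Q_{ii}Q_{jj}+Q_{ij}^2\qquad(i<j),
\]
whose mean we denote by $\bar b$. If $\dim U\le n-2$, then $b$ is constant exactly when $U$ is equiangular (Lemma~\ref{Lem:rows}). Norms of vectors are Euclidean, and $\one$ is an all-ones vector.

\begin{Thm}\label{Thm:main}
Let $U\subseteq\RR^n$ be admissible, of dimension $r$ and codimension $m$.
\begin{itemize}
\item[(i)] All leverages of $T(U)$ are equal if and only if $U$ is equiangular.
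\item[(ii)] If $2(r+1)\le(m-1)^2$, then $\|b-\bar b\one\|\le 20\,c^{-1/2}\,\|\ell-c\one\|$.
\end{itemize}
\end{Thm}

The substance of (i) is the ``only if'' part, in which no symmetry, general position or equality of norms is assumed. The closest characterization known to us is that of Holmes and Paulsen~\cite{HP}: among tight frames with equal norms, the equiangular ones are those for which all erasures of two coefficients cause the same error. That error is read off a $2\times2$ submatrix of $P$, whereas each $\ell_{ij}$ depends on all of $P$ through the inverse of an $n\times n$ matrix.

\subsection{Applications}
\paragraph{Correlation Matrices}
For $\Sp(n,d)$, the coherence bound of~\cite{KT} is attained exactly when the Welch bound is.

\begin{Thm}\label{Thm:sphere}
The variety $\Sp(n,d)$ is maximally incoherent if and only if there is an equiangular tight frame of $n$ vectors in $\RR^{d+1}$.
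\end{Thm}

\paragraph{Distance Matrices}
A regular graph is \emph{strongly regular} if its adjacency matrix has exactly two distinct eigenvalues on $\one^\perp$. We allow it to be disconnected.

\begin{Thm}\label{Thm:CM}
The variety $\CM(n,d)$ is maximally incoherent if and only if, for some $k$, there is a strongly regular graph of degree $k$ on $n$ vertices which has the eigenvalue $k-n/2$ with multiplicity $d$. An affinely spanning configuration has all leverages equal if and only if its $d$ coordinate vectors, after centering, span such an eigenspace.
\end{Thm}

On the line there is no example. In the plane the only example is $n=4$, realized by parallelograms, and in $3$-space there is again none (Corollary~\ref{Cor:small}). The first example with $n\ge d+3$ is $\CM(10,4)$. It comes from the Petersen graph, and its points are the ten edge midpoints of a $4$-simplex. Another is $\CM(16,5)$, realized by alternate vertices of the $5$-cube.

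The passage from frames to graphs is not new. Equiangular subspaces containing $\one$ are the \emph{axial} frames of Fickus, Jasper, Mixon, Peterson and Watson~\cite{FJMPW}, who relate them to strongly regular graphs and construct infinite families. What we add is that the coherence of the Cayley--Menger variety detects them.

\paragraph{The Value of the Coherence}
For all parameters we have the following bounds.

\begin{Thm}\label{Thm:value}
Let $\kappa_d=2d+\frac4{d+3}$. Then
\[
\frac{\kappa_d}{n+d+1}\le\coh(\Sp(n,d))\le\coh(\CM(n,d))\le\frac{2d+2}{n}.
\]
The limits $\gamma_d=\lim_{n}n\coh(\CM(n,d))$ and $\gamma_d'=\lim_{n}n\coh(\Sp(n,d))$ exist. Moreover $\gamma_1=4$, $\gamma_d=2d+o(1)$ as $d\to\infty$, and $\gamma'_d=\kappa_d$ for $d\in\{1,2,6,22\}$.
\end{Thm}

The dimension bound gives only $\gamma_d\ge 2d$. Theorem~\ref{Thm:value} says that this is strict in every dimension, with a gap tending to zero. We know of no earlier improvement of the bound $Cd/n$ of~\cite{KT}. Coherence parameters of individual distance or Gram matrices appear in~\cite{KP,TL}. Lew, Nevo, Peled and Raz study a different extremal problem for complete frameworks, concerning the spectral gap of the stiffness matrix~\cite{LNPR2}. They also found the sharp threshold for rigidity of random graphs by other methods~\cite{LNPR1}; our results concern the invariant itself and do not change that threshold.

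\subsection{The zero diagonal and the exterior square}
For low-rank matrices, the leverage of an entry is a function of one row leverage and one column leverage. Equalizing the entries therefore only requires tight frames with equal norms, which always exist. For $T(U)$, the condition $\diag S=0$ couples all the entries, through the matrix
\[
G=(I-Q\circ Q)^{-1},
\]
where $\circ$ is the entrywise product. Our proof starts from the identity
\[
\ell=(I-K\circ K)\,h,\qquad K=\textstyle\bigwedge^2Q,\quad h_{ij}=1-2G_{ij}.
\]
The operator $I-K\circ K$ is a graph Laplacian plus a positive diagonal matrix. If $\ell$ is constant, the energy of the deviation of $h$ from its equiangular value is therefore a \emph{linear} function of $G$. Two variational bounds on $G$, with a bound on $n$ in terms of $m$, show that this function is at most a proper fraction of the energy. So the energy vanishes.

\section{Leverage and Equiangularity}\label{Sec:lev}
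In this section and in the appendices, $U$ is admissible, $r=\dim U$ and $m=n-r$. We write
\[
a_i=P_{ii}>0,\qquad q_i=Q_{ii}=1-a_i,\qquad \delta_i=a_i-r/n ,
\]
and $J=\one\one^\top$.

\subsection{Formulas for the Leverage}

\begin{Lem}\label{Lem:lap}
Let $R$ be an orthogonal projection matrix with $y_i:=1-R_{ii}>0$ for all $i$, and let $L=I-R\circ R$. Then $L\one=y$, $\diag(y)\preceq L\preceq I$, and $L^{-1}$ has nonnegative entries.
\end{Lem}
\begin{proof}
From $\sum_jR_{ij}^2=R_{ii}$ we get $L\one=y$. Thus $L-\diag(y)$ is the Laplacian with edge weights $R_{ij}^2$, and is positive semidefinite. So is $R\circ R$, by the Schur product theorem. The spectrum of $R\circ R$ therefore lies in $[0,1)$, and $L^{-1}=\sum_{s\ge0}(R\circ R)^s$.
\end{proof}

\begin{Def}
Let $K$ be the orthogonal projection of $\bigwedge^2\RR^n$ onto $\bigwedge^2U^\perp$. Its entries are $K_{ij,kl}=Q_{ik}Q_{jl}-Q_{il}Q_{jk}$, for $i<j$ and $k<l$. Put
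\[
M=I-Q\circ Q,\qquad G=M^{-1},\qquad A=I-K\circ K,\qquad h=(1-2G_{ij})_{i<j}.
\]
\end{Def}

Lemma~\ref{Lem:lap} applies to $M$ with $y=a$, and to $A$ with $y=b$.

\begin{Prop}\label{Prop:formula}
For all $i,j$ let
\[
\Lambda_{ij}=q_iq_j+Q_{ij}^2+2\sum_{k,l}G_{kl}\,Q_{ik}Q_{jk}Q_{il}Q_{jl}.
\]
Then $\dim T(U)=\binom n2-\binom{m+1}2$, $\ \ell_{ij}=1-\Lambda_{ij}$ for $i<j$, and $\ell=Ah$.
\end{Prop}
\begin{proof}
Give the symmetric matrices the Frobenius inner product. On matrices with zero diagonal it is twice the standard inner product of $\binom n2$-space, so it gives the same leverages. The map $\Pi(S)=S-QSQ$ is an orthogonal projection. Inside its image, $T(U)$ is the orthogonal complement of the $n$ matrices $\Pi(e_ke_k^\top)$. Their Gram matrix is $M$, which is invertible, and the dimension formula follows.

Fix $i<j$. Let $E=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ and $v_k=Q_{ik}Q_{jk}$. Then $\|\Pi E\|_F^2=1-q_iq_j-Q_{ij}^2$ and $\langle E,\Pi(e_ke_k^\top)\rangle=-\sqrt2\,v_k$. Hence
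\[
\ell_{ij}=1-q_iq_j-Q_{ij}^2-2v^\top Gv=1-\Lambda_{ij}.
\]
Now let $W=Q\circ Q=I-M$. Then $WGW=G-2I+M$ has $(i,j)$ entry $G_{ij}-Q_{ij}^2$, and so
\[
\sum_{k<l}2G_{kl}K_{ij,kl}^2=\sum_{k,l}G_{kl}(Q_{ik}Q_{jl}-Q_{il}Q_{jk})^2=2G_{ij}-2Q_{ij}^2-2v^\top Gv .
\]
Since $K$ is a projection, $\sum_{k<l}K_{ij,kl}^2=q_iq_j-Q_{ij}^2$. Therefore
\[
(Ah)_{ij}=(1-2G_{ij})-(q_iq_j-Q_{ij}^2)+(2G_{ij}-2Q_{ij}^2-2v^\top Gv)=\ell_{ij}.\qedhere
\]
\end{proof}

The first half of this computation parallels that of Bandeira and Kunisky~\cite[Lemma~2.2]{BK} for the projection onto the directions of a face of the elliptope.

We record some consequences. Since $G$ is positive definite,
\begin{equation}\label{eq:lb}
\ell_{ij}\le1-q_iq_j\le b_{ij}.
\end{equation}
The entries of $\ell$ sum to $\dim T(U)$, and those of $b$ sum to $\binom n2-\tr K=\binom n2-\binom m2$. Thus
\begin{equation}\label{eq:const}
c=\frac{(r-1)(n+m)}{n(n-1)},\qquad h_0:=\frac c{\bar b}=\frac{(r-1)(n+m)}{r(n+m-1)}\in[\tfrac12,1].
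\end{equation}
Finally $0\le h_{ij}\le1$, because $h=A^{-1}\ell$ and both $A^{-1}$ and $G$ have nonnegative entries. So the entries of
\[
\eta:=h-h_0\one
\]
lie in $[-1,1]$.

\begin{Lem}\label{Lem:rows}
If $m\ge2$, then $\|\delta\|^2\le\frac{n-2}{(m-1)^2}\|b-\bar b\one\|^2$. In particular, $b$ is constant if and only if $U$ is equiangular.
\end{Lem}
\begin{proof}
We have $\sum_{j\ne i}b_{ij}=n-1-(m-1)q_i$. Subtracting the average over $i$ gives $\sum_{j\ne i}(b_{ij}-\bar b)=(m-1)\delta_i$. As $\sum_i\delta_i=0$,
\[
(m-1)\|\delta\|^2=\sum_{i<j}(b_{ij}-\bar b)(\delta_i+\delta_j)\le\|b-\bar b\one\|\,\sqrt{n-2}\,\|\delta\| .
\]
If $b$ is constant, it follows that the $q_i$ are equal, and then so are the $Q_{ij}^2$ for $i\neq j$. The converse is clear.
\end{proof}

\subsection{The Main Theorem}
We use two lemmas which are proved in the appendices. The first holds for every admissible $U$.

\begin{Lem}\label{Lem:green}
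With $\bar t=r(n+m-1)/n$, one has
\[
2\langle\eta,\one\rangle\le\|\eta\|^2+\frac{r^2-1}{\bar t^{\,2}}\,\|\delta\|^2 .
\]
\end{Lem}

\begin{Lem}\label{Lem:count}
If $\ell$ is constant and $m\ge2$, then $r+1\le(m-1)^2$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Suppose $U$ is equiangular. Then $M$, and hence $G$, is a linear combination of $I$ and $J$. So $h$ is constant, and $\ell=Ah$ is a multiple of the constant vector $A\one=b$.

Suppose next that $m=1$, say $Q=vv^\top$. Then $T(U)$ is the hyperplane with normal vector $(v_iv_j)_{i<j}$. If $\ell$ is constant, the numbers $|v_iv_j|$ are equal and nonzero. As $n\ge3$, the $|v_i|$ are equal, and $U$ is equiangular.

From now on let $m\ge2$, and put
\[
\eps=\ell-c\one,\qquad \beta=h_0\|b-\bar b\one\|,\qquad \En=\langle\eta,A\eta\rangle .
\]
By Proposition~\ref{Prop:formula},
\[
A\eta=\ell-h_0b=\eps-h_0(b-\bar b\one).
\]
The entries of this vector sum to zero, so $\langle\eta,b\rangle=\langle A\eta,\one\rangle=0$. Therefore
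\begin{equation}\label{eq:energy}
\En=\langle\eta,\ell\rangle=c\langle\eta,\one\rangle+\langle\eta,\eps\rangle .
\end{equation}
We bound $\En$ from below in two ways. From $A\succeq\diag(b)$ and \eqref{eq:lb} we get $\En\ge\sum_{i<j}\ell_{ij}\eta_{ij}^2$. Since $|\eta_{ij}|\le1$, this gives
\begin{equation}\label{eq:low1}
c\|\eta\|^2\le\En+\|\eps\|\,\|\eta\| .
\end{equation}
From $0\preceq A\preceq I$ we get $\En\ge\|A\eta\|^2$, and hence
\begin{equation}\label{eq:low2}
\beta\le\sqrt{\En}+\|\eps\| .
\end{equation}

For an upper bound, Lemmas~\ref{Lem:green} and~\ref{Lem:rows} give $2c\langle\eta,\one\rangle\le c\|\eta\|^2+\theta\beta^2$, where
\[
\theta=\frac{c\,(r^2-1)(n-2)}{\bar t^{\,2}h_0^2\,(m-1)^2}
=\frac{r+1}{(m-1)^2}\cdot\frac{n(n-2)}{(n-1)(n+m)}<\frac{r+1}{(m-1)^2}.
\]
Here we used \eqref{eq:const}, which gives $\bar th_0=(n-1)c$. Inserting this bound in \eqref{eq:energy} and applying \eqref{eq:low1}, we find $2\En\le\En+3\|\eps\|\|\eta\|+\theta\beta^2$. By \eqref{eq:low2},
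\begin{equation}\label{eq:key}
\En\le3\|\eps\|\,\|\eta\|+\theta\bigl(\sqrt{\En}+\|\eps\|\bigr)^2 .
\end{equation}

If $\ell$ is constant, then $\eps=0$, and $\theta<1$ by Lemma~\ref{Lem:count}. So \eqref{eq:key} forces $\En=0$. Then $\beta=0$ by \eqref{eq:low2}, and $U$ is equiangular by Lemma~\ref{Lem:rows}. This proves (i).

In (ii) we have $\theta\le\frac12$. Put $w=\sqrt{\En}$ and $u=c^{-1/2}\|\eps\|\ge\|\eps\|$. Then \eqref{eq:low1} implies $\sqrt c\,\|\eta\|\le w+u$, so \eqref{eq:key} gives $w^2\le3u(w+u)+\frac12(w+u)^2$. That is, $w^2\le8uw+7u^2$, whence $w\le9u$. Now $\beta\le10u$ by \eqref{eq:low2}, and $h_0\ge\frac12$ finishes the proof.
\end{proof}

\subsection{Bounds on the Leverage}
When the $a_i$ are small, $\ell_{ij}$ is well approximated by
\[
\sigma_{ij}=(a_i+a_j)\Bigl(1-\frac{P_{ij}^2}{a_ia_j}\Bigr).
\]

\begin{Lem}\label{Lem:sigma}
For $i<j$, one has $\dfrac{2\sigma_{ij}}{2+\sigma_{ij}}\le\ell_{ij}\le\sigma_{ij}$.
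\end{Lem}
\begin{proof}
The leverage $\ell_{ij}$ is the maximum of $S_{ij}^2/(\frac12\|S\|_F^2)$ over nonzero $S\in T(U)$. Let $z$ be the projection of $e_i$ onto $U\cap e_j^\perp$, and $z'$ that of $e_j$ onto $U\cap e_i^\perp$. Then
\[
x:=z_i=\|z\|^2=a_i-P_{ij}^2/a_j,\qquad y:=z'_j=\|z'\|^2=a_j-P_{ij}^2/a_i ,
\]
and $x+y=\sigma_{ij}$.

For the lower bound we may assume $\sigma_{ij}>0$. Take $Y=ze_j^\top+z'e_i^\top$ and $S=Y+Y^\top\in T(U)$. Then $S_{ij}=\sigma_{ij}$, and $\frac12\|S\|_F^2=x+y+2xy\le\sigma_{ij}+\frac12\sigma_{ij}^2$.

For the upper bound, let $S\in T(U)$ and put $Y=PSQ+\frac12PSP$. Then $Y+Y^\top=S$, so $Y$ has zero diagonal. Its columns lie in $U$, so $Y_{ij}=\langle z,Ye_j\rangle$ and $Y_{ji}=\langle z',Ye_i\rangle$. By Cauchy--Schwarz, $S_{ij}^2\le\sigma_{ij}\|Y\|_F^2$. Finally, $\|Y\|_F^2=\|PSQ\|_F^2+\frac14\|PSP\|_F^2\le\frac12\|S\|_F^2$.
\end{proof}

\section{Coherence for Correlation and Distance Matrices}

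\subsection{Correlation Matrices: Equiangular Tight Frames}
We record a configuration as an $n\times(d+1)$ matrix $X$. Its rows $x_i$ are unit vectors in the case of $\Sp(n,d)$, and are $x_i=(1,p_i)$ in the case of $\CM(n,d)$. Configurations of rank $r=d+1$ give a dense set of smooth points. Since tangent spaces vary continuously, the infimum defining the coherence may be taken over these, and we consider no others. The following is the usual description of the normal space by stress matrices.

\begin{Lem}\label{Lem:tangent}
For both varieties, the tangent space at $X$ is $T(U)$, where $U$ is the column space of $X$. Moreover $a_i\ge1/n$ for all $i$.
\end{Lem}
\begin{proof}
A vector $\omega$ annihilates the image of the differential of the parametrization if and only if $\sum_{j\ne i}\omega_{ij}x_j\in\RR x_i$ for every $i$. For $\CM(n,d)$, this restates the equilibrium condition $\sum_j\omega_{ij}(p_i-p_j)=0$. It means that $\omega$ is the off-diagonal part of a symmetric matrix $\Omega$ with $\Omega X=0$, that is, with $\Omega=Q\Omega Q$. A symmetric matrix $S$ with zero diagonal is orthogonal to all these if and only if $QSQ=0$.

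For $\CM(n,d)$ we have $\one\in U$, so $P\succeq J/n$. For $\Sp(n,d)$ we have $X^\top X\preceq nI$, so $a_i=x_i^\top(X^\top X)^{-1}x_i\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sphere}]
The $r$-dimensional subspaces with all $a_i\ge1/n$ form a compact set. On it $\ell$ is continuous, by Proposition~\ref{Prop:formula}. If the variety is maximally incoherent, a limit point $U$ of a minimizing sequence therefore has $\max\ell_{ij}=c$. So $\ell$ is constant, and $U$ is equiangular by Theorem~\ref{Thm:main}. Conversely, the configuration formed by an equiangular tight frame has an equiangular column space, and hence constant leverage.
\end{proof}

\subsection{Distance Matrices: Strongly Regular Graphs}

\begin{proof}[Proof of Theorem~\ref{Thm:CM}]
The subspaces arising from $\CM(n,d)$ are exactly those of dimension $r$ which contain $\one$. They form a compact set, so the coherence is attained. By Theorem~\ref{Thm:main}, it remains to identify the equiangular ones, which we do as in~\cite{FJMPW}.

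Let $U\ni\one$ be equiangular. Write $P=\frac rnI+\mu\Sigma$ with $\mu>0$ and $\Sigma=J-I-2B$, where $B$ is the adjacency matrix of a graph. The matrix $\Sigma$ has two eigenvalues, $\lambda_+$ on $U$ and $\lambda_-$ on $U^\perp$. Since $\one\in U$, the graph is regular, of degree $k$ say, and $\lambda_+=n-1-2k$. On $\one^\perp$ we have $B=-(I+\Sigma)/2$. Thus the graph is strongly regular, and $U\cap\one^\perp$ is its eigenspace for $k-n/2$.

Conversely, take such a graph and let $U$ be spanned by $\one$ and the eigenspace for $k-n/2$. Then $\Sigma=J-I-2B$ has exactly two eigenvalues, and $U$ is one of its eigenspaces. So $P$ is a linear combination of $I$ and $\Sigma$, and $U$ is equiangular.
\end{proof}

\begin{Cor}\label{Cor:small}
The variety $\CM(d+2,d)$ is maximally incoherent if and only if $d$ is even. If $n\ge d+3$ and $\CM(n,d)$ is maximally incoherent, then $n-1$ is an odd composite number, $n\le\binom{d+2}2$, and $d\ge4$.
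\end{Cor}
\begin{proof}
A rational eigenvalue of a graph is an integer, so $n$ must be even. For even $n=d+2$, the graph $K_{n/2,n/2}$ satisfies the condition.

Let $n\ge d+3$, so that $r,m\ge2$. The trace of $\Sigma$ and the diagonal of $\Sigma^2$ give
\[
r\lambda_++m\lambda_-=0,\qquad \lambda_+\lambda_-=-(n-1).
\]
Both eigenvalues are rational, hence integers. If one had absolute value $1$, these equations would force $r=1$ or $m=1$. So $n-1$ is composite. Gerzon's bound~\cite{LS} states that $\RR^r$ contains at most $\binom{r+1}2$ equiangular lines, and gives $n\le\binom{d+2}2$. If $d\le3$, only $n=10$ remains. But then $\lambda_\pm=\pm3$ and $r=5$, a contradiction.
\end{proof}

\subsection{The Value of the Coherence}
Call $p_1,\dots,p_n\in\RR^d$ \emph{isotropic} if $\sum_ip_i=0$ and $\sum_ip_ip_i^\top=nI$. Every configuration has an isotropic affine image with the same $U$, and for that image
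\begin{equation}\label{eq:iso}
nP_{ij}=1+\langle p_i,p_j\rangle .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:value}]
\emph{The lower bound.} Consider a configuration for $\Sp(n,d)$, and put $u_i=(X^\top X/n)^{-1/2}x_i$ and $N=\binom{d+2}2$. Then $\langle u_i,u_j\rangle=nP_{ij}$, so
\[
n\sigma_{ij}=\dist(u_i,\RR u_j)^2+\dist(u_j,\RR u_i)^2 .
\]
The matrices $u_iu_i^\top$ have average $I$. Because $\|x_i\|=1$, they lie in an affine space of dimension $N-1$. By Carath\'eodory's theorem, $I=\sum_iw_iu_iu_i^\top$ for a probability vector $w$ with at most $N$ nonzero entries. Hence $\sum_iw_i\dist(u_i,\RR u_j)^2=d$ for every $j$, and
\[
2d=\sum_{i\ne j}w_iw_j\,n\sigma_{ij}\le\Bigl(1-\frac1N\Bigr)\,n\max_{i<j}\sigma_{ij}.
\]
Thus $n\max\sigma_{ij}\ge2dN/(N-1)=\kappa_d$. Lemma~\ref{Lem:sigma} gives $\max\ell_{ij}\ge\kappa_d/(n+\kappa_d/2)$, and $\kappa_d/2\le d+1$.

\emph{The comparison.} As in~\cite[Section~3.2]{KT}, project a Euclidean configuration to the sphere by $x_i=(1,sp_i)/\sqrt{1+s^2\|p_i\|^2}$. As $s\to0$, the column space tends to that of the Euclidean configuration, and so do the leverages. Hence $\coh(\Sp(n,d))\le\coh(\CM(n,d))$.

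\emph{The upper bound.} If $d$ or $n$ is even, give $p_j$ the coordinates $\sqrt2\cos(2\pi kj/n)$ and $\sqrt2\sin(2\pi kj/n)$ for $1\le k\le\lfloor d/2\rfloor$, together with $(-1)^j$ when $d$ is odd. Then all $a_j$ equal $(d+1)/n$, and \eqref{eq:lb} gives the bound. If both are odd, use this construction for $n-1$ points and add the origin. Then $a_j\le\alpha:=\frac1n+\frac d{n-1}<1$ and $\alpha^2\ge\frac{4d}{n(n-1)}$. By \eqref{eq:lb},
\[
\ell_{ij}\le2\alpha-\alpha^2=\frac{2d+2}n+\frac{2d}{n(n-1)}-\alpha^2\le\frac{2d+2}n .
\]

\emph{Existence of the limits.} For either variety, let $f(n)$ be the infimum of $n\max\sigma_{ij}$ over configurations of $n$ points. Take a configuration of $n_0$ points, and repeat each point $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$ times to obtain $n$ points. As $n\to\infty$, the matrix $X^\top X/n$ and the numbers $n\sigma_{ij}$ tend to their values for the original configuration, while $\sigma_{ij}=0$ for two copies of one point. So $\limsup f(n)\le f(n_0)$ for every $n_0$, and $f(n)\to\inf f$. By Lemma~\ref{Lem:sigma}, $n$ times the coherence has the same limit.

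\emph{Exact values.} For $d=1$, the largest and smallest points $x$ and $-y$ of an isotropic configuration satisfy $xy\ge1$, because $\sum_i(x-p_i)(p_i+y)\ge0$. For this pair, \eqref{eq:iso} gives
\[
n\sigma=(x+y)^2\Bigl(\frac1{1+x^2}+\frac1{1+y^2}\Bigr)\ge\frac{4(x+y)^2}{2+x^2+y^2}\ge4 .
\]
With the upper bound, $\gamma_1=4$. For $r\in\{2,3,7,23\}$ there is an equiangular tight frame of $\binom{r+1}2$ vectors in $\RR^r$, with squared inner products $1/(r+2)$; see~\cite{LS}. It has $n\sigma_{ij}=2r(r+1)/(r+2)=\kappa_d$, so $\gamma_d'=\kappa_d$.

\emph{Large $d$.} Fix an odd $k\ge3$. We use two existence results. Resolvable $2$-$(v,k,1)$ designs exist for all large $v\equiv k \pmod{k(k-1)}$, by~\cite{RW}. By~\cite[Theorem~3.6]{FJMPW}, such a design and a real Hadamard matrix of order $\rho+1$, where $\rho=(v-1)/(k-1)$, yield an equiangular subspace containing $\one$, of dimension $r_0=v\rho/k$ in $\RR^{n_0}$, where $n_0=v(\rho+1)$.

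Both results apply when $\rho$ is a large prime with $\rho\equiv1\pmod k$ and $\rho\equiv3\pmod4$, the Hadamard matrix being Paley's. By the prime number theorem in progressions with its classical error term, consecutive such primes differ by $O(\rho/\log^2\rho)$. So for large $d$ we can arrange that
\[
1\le s:=d+1-r_0=O(d/\log^2d).
\]
The subspace gives isotropic points $p_1,\dots,p_{n_0}\in\RR^{r_0-1}$ with $\|p_i\|^2=r_0-1$ and
\[
(1+\langle p_i,p_j\rangle)^2=\frac{r_0(n_0-r_0)}{n_0-1}\ge\Bigl(1-\frac1k\Bigr)r_0\qquad(i\ne j).
\]

Choose independent uniformly random orthonormal bases $B_1,\dots,B_{n_0}$ of $\RR^s$. For vectors $y,y'$ from different bases, $\Pr(|\langle y,y'\rangle|>t)\le2e^{-st^2/2}$. There are $O(d^4)$ such pairs, so we can fix bases for which always $s|\langle y,y'\rangle|=O(\sqrt{s\log d})=o(\sqrt d)$.

The $n=2sn_0$ points $(p_i,\pm\sqrt s\,y)\in\RR^d$, with $y\in B_i$, are isotropic and have squared norm $d$. Any two of them, $z$ and $z'$, satisfy $(1+\langle z,z'\rangle)^2\ge(1-\frac1k-o(1))d$. For different indices $i$ this follows from the choice of bases, and for equal indices from $1+\langle z,z'\rangle\ge r_0-s$. By \eqref{eq:iso},
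\[
n\sigma=2(d+1)-\frac{2(1+\langle z,z'\rangle)^2}{d+1}\le2d+\frac2k+o(1).
\]
Hence $\limsup_d(\gamma_d-2d)\le2/k$. Since $k$ was arbitrary and $\gamma_d\ge\kappa_d>2d$, the proof is complete.
\end{proof}

\begin{Rem}
In~\cite[Section~3.2]{KT}, the comparison between the two varieties is stated in the opposite direction. That direction fails in general: the six diagonals of the icosahedron make $\Sp(6,2)$ maximally incoherent, while $\CM(6,2)$ is not. The bound $\coh(\CM(n,d))\le Cd/n$ deduced there is nevertheless correct, and by Theorem~\ref{Thm:value} the least valid constant is $C=4$.
\end{Rem}

\section{Conclusion}
The coherence of a variety is defined by a continuous optimization problem, but for distance and correlation matrices its lower bound is attained only at combinatorial designs. Every existence or nonexistence theorem for real equiangular tight frames is thus also a theorem about coherence in the sense of~\cite{KT}.

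Two questions remain open. One is the exact value of $\gamma_d$ for $d\ge2$. The other is the classification over $\mathbb C$, where the entries of $Q\circ Q$ need not be nonnegative, so that Lemma~\ref{Lem:lap} is no longer available.

\begin{thebibliography}{99}
\bibitem{BK} A.~S. Bandeira and D.~Kunisky. Sum-of-squares optimization and the sparsity structure of equiangular tight frames. arXiv:1901.10697, 2019.
\bibitem{CR} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{FJMPW} M.~Fickus, J.~Jasper, D.~G. Mixon, J.~D. Peterson and C.~E. Watson. Equiangular tight frames with centroidal symmetry. arXiv:1509.04059, 2015.
\bibitem{HP} R.~B. Holmes and V.~I. Paulsen. Optimal frames for erasures. \emph{Linear Algebra Appl.} 377, 2004.
\bibitem{KP} D.~S. Kalogerias and A.~P. Petropulu. On the coherence properties of random Euclidean distance matrices. arXiv:1303.0594, 2013.
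\bibitem{KT} F.~J. Kir\'aly and L.~Theran. Coherence and sufficient sampling densities for reconstruction in compressed sensing. arXiv:1302.2767, 2013.
\bibitem{LS} P.~W.~H. Lemmens and J.~J. Seidel. Equiangular lines. \emph{J. Algebra} 24, 1973.
\bibitem{LNPR2} A.~Lew, E.~Nevo, Y.~Peled and O.~E. Raz. On the $d$-dimensional algebraic connectivity of graphs. arXiv:2205.05530, 2022.
\bibitem{LNPR1} A.~Lew, E.~Nevo, Y.~Peled and O.~E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bull. Lond. Math. Soc.} 55, 2023.
\bibitem{RW} D.~K. Ray-Chaudhuri and R.~M. Wilson. The existence of resolvable block designs. In \emph{A Survey of Combinatorial Theory}, North-Holland, 1973.
\bibitem{TL} A.~Tasissa and R.~Lai. Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. arXiv:1804.04310, 2018.
\bibitem{W} L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.
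\end{thebibliography}

\appendix

\section{Variational Bounds for the Inverse Matrix}

\begin{proof}[Proof of Lemma~\ref{Lem:green}]
Put $g=\frac{1-h_0}2=\frac m{r(n+m-1)}$, so that $\eta_{ij}=2(g-G_{ij})$. Then
\begin{equation}\label{eq:sum}
\langle\eta,\one\rangle=n(n-1)g-\one^\top G\one+\tr G,\qquad \sum_{i\ne j}(G_{ij}-g)^2=\tfrac12\|\eta\|^2 .
\end{equation}
We bound $\one^\top G\one$ from below and $\tr G$ from above.

\emph{The sum of all entries.} We have $M=2\diag(a)-P\circ P$. For $f\in\RR^n$, the symmetric matrix $F=P\diag(f)P$ has rank at most $r$, so
\[
f^\top(P\circ P)f=\|F\|_F^2\ge(\tr F)^2/r=\langle a,f\rangle^2/r .
\]
Thus $0\prec M\preceq2\diag(a)-aa^\top/r$. Using $\sum_ia_i=r$, one checks that the last matrix has inverse $\frac12\diag(a)^{-1}+\frac1{2r}J$. Inversion reverses the order, so
\begin{equation}\label{eq:total}
\one^\top G\one\ge\sum_i\frac1{2a_i}+\frac{n^2}{2r}.
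\end{equation}

\emph{The diagonal.} Put $t_i=2r-(r+1)a_i\ge r-1$. The mean of the $t_i$ is $\bar t$. Use the inner product $x^\top My$ on $\RR^n$, in which $Ge_i$ has squared norm $G_{ii}$. The inner products of $Ge_i$ with $e_i$ and with $\one$ both equal $1$. The Gram matrix of $e_i$ and $\one$ is
\[
\begin{pmatrix}a_i(2-a_i)&a_i\\ a_i&r\end{pmatrix},
\]
with determinant $a_it_i$. So the projection of $Ge_i$ onto their span has squared norm
\[
\frac{r-a_i^2}{a_it_i}=\frac1{2a_i}+\phi(t_i),\qquad\text{where}\quad \phi(t)=\frac1{r+1}+\frac{(r-1)^2}{2(r+1)\,t}.
\]
The distance from $Ge_i$ to that span is at most its distance to $g\one+(G_{ii}-g)e_i$. Since $M\preceq I$, Pythagoras' theorem gives
\begin{equation}\label{eq:diag}
G_{ii}\le\frac1{2a_i}+\phi(t_i)+\sum_{j\ne i}(G_{ij}-g)^2 .
\end{equation}

\emph{Combining the bounds.} Substituting the value of $\bar t$ gives
\[
\phi(\bar t)=\frac{n(r+1)-2r}{2r(n+m-1)}=\frac n{2r}-(n-1)g .
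\]
When \eqref{eq:total} and \eqref{eq:diag} are inserted in \eqref{eq:sum}, the terms $1/(2a_i)$ cancel, and we obtain
\[
\langle\eta,\one\rangle\le\tfrac12\|\eta\|^2+\sum_i\bigl(\phi(t_i)-\phi(\bar t)\bigr).
\]
Finally, the numbers $t_i-\bar t=-(r+1)\delta_i$ sum to zero, so
\[
\sum_i\Bigl(\frac1{t_i}-\frac1{\bar t}\Bigr)=\sum_i\frac{(t_i-\bar t)^2}{\bar t^{\,2}\,t_i}\le\frac{(r+1)^2}{(r-1)\,\bar t^{\,2}}\,\|\delta\|^2 .
\]
Hence $\sum_i(\phi(t_i)-\phi(\bar t))\le\frac{r^2-1}{2\bar t^{\,2}}\|\delta\|^2$, as required.
\end{proof}

\section{A Bound on the Number of Points}
The argument adapts Gerzon's proof of his bound~\cite{LS}. It uses an inner product which depends on $U$, and it has to allow for repeated vectors.

\begin{proof}[Proof of Lemma~\ref{Lem:count}]
We show that $n\le3$ if $m=2$, and that $n\le m^2-m$ if $m\ge3$. The first is impossible since $r\ge2$, and the second is the assertion.

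Let $\mathcal N$ be the space of symmetric matrices $F$ with $F=QFQ$. It has dimension $\tau=\binom{m+1}2$, and $1-c=\tau/\binom n2>0$. Since $G$ has nonnegative entries,
\[
\|F\|_*^2=(\tr F)^2+\sum_{k,l}(1+2G_{kl})F_{kl}^2
\]
is a positive definite quadratic form on $\mathcal N$. Put $v_i=Qe_i$ and $F_i=v_iv_i^\top$. The Gram matrix of the $F_i$ for this form is the matrix $\Lambda$ of Proposition~\ref{Prop:formula}. So $\Lambda$ has rank at most $\tau$. As $\ell$ is constant, we can write
\[
\Lambda=(1-c)J+\diag(\Delta),\qquad\text{and then}\quad\Delta_i+\Delta_j=\|F_i-F_j\|_*^2\ge0\quad(i\ne j).
\]
Let $Z=\{i:\Delta_i=0\}$ and $p=|Z|$.

\emph{Case $p=0$.} At most one $\Delta_i$ is negative, so we may assume $\Delta_i>0$ for $i\ge2$. A nonzero vector in the kernel of $\Lambda$ would be proportional to $(1/\Delta_i)_i$, and would give $\sum_i\Delta_i^{-1}v_iv_i^\top=0$. Since $m\ge2$, there is a nonzero $x\in U^\perp$ orthogonal to $v_1$. The relation would make $x$ orthogonal to every $v_i$, although these vectors span $U^\perp$. Hence $\Lambda$ is invertible and $n\le\tau$. This suffices, because $\tau=3$ for $m=2$ and $\tau\le m^2-m$ for $m\ge3$.

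\emph{Case $p\ge1$.} Say $1\in Z$. Now all $\Delta_i$ are nonnegative, so $\Lambda$ has rank $n-p+1$. Therefore $n-p\le\tau-1$. Also $F_i=F_1$, that is $v_i=\pm v_1$, for all $i\in Z$.

The space $T(U)^\perp$ consists of the off-diagonal parts of the matrices $\Omega\in\mathcal N$. For $i\in Z$ we have $\Omega e_i=\pm\Omega v_1\in U^\perp$. So the restriction of $T(U)^\perp$ to the pairs meeting $Z$ has dimension at most $m$. The corresponding principal submatrix of the projection onto $T(U)^\perp$ has rank at most $m$ and norm at most $1$. Its trace is then at most $m$, which means
\[
(1-c)\left(\binom n2-\binom{n-p}2\right)\le m,
\qquad\text{or}\qquad
\binom{n-p}2\ge\frac{m-1}{m+1}\binom n2 .
\]
Together with $n-p\le\tau-1=\frac12(m-1)(m+2)$, this gives
\[
n(n-1)\le\binom{m+2}2(\tau-2).
\]
For $m=2,3,4$ the right side is $6,40,120$, so $n\le3,6,11$ respectively. For $m\ge5$ we have $\binom{m+2}2\le m^2-m+1$ and $\tau-2<m^2-m$, so $n\le m^2-m$.
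\end{proof}

\end{document}
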